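# Verifying and Tightening Descriptive Single-Occurrence Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract** A single-occurrence regular expression (SORE) is *descriptive* of a sample if its language is minimal among the SORE languages that contain the sample. Freydenberger and Kötzing showed how to find some descriptive SORE in polynomial time. We ask whether a *given* SORE, such as a declaration from an existing DTD, can be checked for descriptivity and, if necessary, shrunk to a descriptive one.

We prove that checking is coNP-complete, even for expressions of one fixed shape with a single iteration. Shrinking is therefore NP-hard. It is possible in time $2^{O(n)}$ for $n$ letters, which is optimal under the Exponential Time Hypothesis. On the other hand, if iteration is applied only to alternations of letters, then descriptivity is characterized by five rewrite rules and can be decided in polynomial time.

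**Keywords** single-occurrence regular expression, descriptive generalization, schema cleaning, coNP-completeness

## 1 Introduction

Bex et al. [3] proposed SOREs, the regular expressions in which no letter is repeated, as hypotheses for inferring DTDs from XML documents. Freydenberger and Kötzing [8] measured the quality of such a hypothesis by *descriptivity*, a notion that goes back to Angluin [1]. Their algorithm `Soa2Sore` computes a descriptive SORE in time $O(nm)$, where $n$ is the number of letters and $m$ is the number of edges in the automaton of the sample. They also showed that a sample can have exponentially many non-equivalent descriptive SOREs.

Often the documents already have a schema, and one wants to make it stricter [3]. Section 7 of [8] does this by inferring expressions for the Mondial database and comparing them with its hand-written DTD. In general, this comparison is inconclusive, because the inferred expression can be incomparable to the declared one. The declaration may then be descriptive or not, and replacing it would admit documents that its author had excluded.

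This suggests two problems, which to our knowledge have not been considered for SOREs. Given a sample $S$ and a SORE $\alpha$ that generates all its words, *verification* asks whether $\alpha$ is descriptive of $S$. *Tightening* asks for a descriptive SORE whose language is contained in that of $\alpha$.

In the closest settings that have been studied, these problems cause no extra difficulty. For subsequence patterns, the algorithm of Kleest-Meißner et al. [12] can be started from any pattern, so it finds, verifies and tightens alike (see also [13]). There, as for Angluin's patterns [7], the obstacle is the membership problem, which is easy for SOREs. In graph theory, the analogue of a descriptive SORE is a minimal cograph completion [6]. Such completions can be verified and tightened with the polynomial sandwich algorithm of Golumbic et al. [10].

SOREs behave differently, although membership, inclusion and the computation of a descriptive expression all take polynomial time. Our results are as follows.

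- Verification is coNP-complete (Theorem 5). This holds already for expressions $((E\mid p?(f\mid X?Y?)q?)\,B)^+$, where $E,X,Y,B$ are alternations of letters, and for sample words of bounded length.
- It is NP-hard to tell whether an expression whose automaton has $\Omega(n^2)$ edges is descriptive or can be tightened to almost linearly many edges (Theorem 11).
- Both problems can be solved in time $2^{O(n)}$. Under the Exponential Time Hypothesis, they cannot be solved in time $2^{o(n)}$ (Theorem 12).
- Verification is polynomial if only alternations of letters are iterated, which includes all chain regular expressions. Tightening is polynomial if only single letters are iterated, which includes all Mondial declarations displayed in [8] (Theorem 13).

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 treats approximation and exponential time, Section 5 gives the polynomial cases, and Section 6 lists open questions.

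## 2 Preliminaries

### 2.1 SOREs and SOAs

Expressions are built from letters with alternation $\mid$, concatenation, option $?$ and iteration $^+$. We write $\eta^*$ for $(\eta^+)?$, and a set of letters inside an expression stands for the alternation of its elements. A *sample* is a finite language that contains a non-empty word. The constants $\varepsilon$ and $\emptyset$ can be eliminated from every SORE that generates a non-empty word, and we assume that this has been done.

The sets of all letters, first letters and last letters of a language $L$ are $\mathrm{term}(L)$, $\mathrm{first}(L)$ and $\mathrm{last}(L)$. We use the same notation for an expression $\eta$ and its language $\mathcal L(\eta)$, and write $a\in\eta$ for $a\in\mathrm{term}(\eta)$. We call $\eta$ *nullable* if $\varepsilon\in\mathcal L(\eta)$.

Let $U$ be a set of letters. Replacing all other letters of a SORE $\eta$ with $\emptyset$ gives a SORE $\eta|_U$ for $\mathcal L(\eta)\cap U^*$. Replacing them with $\varepsilon$ gives a SORE for the projection $\pi_U(\mathcal L(\eta))$. We abbreviate $\pi_{\mathrm{term}(\zeta)}$ to $\pi_\zeta$.

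The *single-occurrence automaton* $\mathrm{SOA}(L)$ is the directed graph on $\mathrm{term}(L)\cup\{\mathtt{src},\mathtt{snk}\}$ whose edges are the pairs of consecutive symbols in the words $\mathtt{src}\,w\,\mathtt{snk}$ with $w\in L$.

**Lemma 1** ([3, 9]; see [8, Lemmas 9–11]) *For every language $L$ and every SORE $\alpha$, we have $L\subseteq\mathcal L(\alpha)$ if and only if $\mathrm{SOA}(L)$ is a subgraph of $\mathrm{SOA}(\alpha)$.*

The edges of $\mathrm{SOA}(\beta)$ are given by the Glushkov construction (see [4, 5]). Regard $\beta$ as a subexpression of $(\mathtt{src}\cdot\beta)\cdot\mathtt{snk}$. A concatenation $\eta_1\eta_2$ *generates* the edges $\mathrm{last}(\eta_1)\times\mathrm{first}(\eta_2)$, an iteration $\eta^+$ generates $\mathrm{last}(\eta)\times\mathrm{first}(\eta)$, and there are no other edges. An edge is *outer* for a subexpression $\eta$ if a proper ancestor of $\eta$ generates it. In particular, every edge with exactly one end in $\eta$ is outer for $\eta$.

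**Lemma 2** *Let $a\to b$ be outer for $\eta$.*

1. *If $a\in\eta$, then $a\in\mathrm{last}(\eta)$, and every letter of $\mathrm{last}(\eta)$ has an edge to $b$.*
2. *If $b\in\eta$, then $b\in\mathrm{first}(\eta)$, and $a$ has an edge to every letter of $\mathrm{first}(\eta)$.*
3. *If $a,b\in\eta$, then all pairs in $\mathrm{last}(\eta)\times\mathrm{first}(\eta)$ are edges.*

*Proof.* For every ancestor $\theta$ of $\eta$, the set $\mathrm{last}(\theta)\cap\mathrm{term}(\eta)$ is empty or equal to $\mathrm{last}(\eta)$, by induction. The same holds for first letters. Apply this to the operands of the ancestor that generates the edge. □

We use both lemmas without further mention.

### 2.2 Descriptivity and Tightening

**Definition 3** *A SORE $\alpha$ is* descriptive *of a sample $S$ if $S\subseteq\mathcal L(\alpha)$ and no SORE $\beta$ satisfies $S\subseteq\mathcal L(\beta)\subsetneq\mathcal L(\alpha)$. A* tightening *of $\alpha$ for $S$ is a SORE $\delta$ that is descriptive of $S$ and satisfies $\mathcal L(\delta)\subseteq\mathcal L(\alpha)$.*

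Each alphabet has only finitely many SORE languages. Hence a tightening exists whenever $S\subseteq\mathcal L(\alpha)$, and the alphabet must be part of the input for our problems to be non-trivial.

**Example 4** Let $S=\{aba\}$ and $\alpha=(b^*a)^+$. In a tightening, $a$ is the only last letter. An easy induction shows that $\mathrm{first}(\eta)=\mathrm{last}(\eta)$ implies $\mathrm{first}(\eta)=\mathrm{term}(\eta)$ for every SORE $\eta$. So $b$ is a first letter of every tightening. Since `Soa2Sore` never adds first letters [8, Theorem 27], it does not return a tightening of $\alpha$.

## 3 Verifying Descriptive SOREs

This section proves our main result.

**Theorem 5** *Deciding whether a SORE $\alpha$ is descriptive of a sample $S$ is coNP-complete. This holds even if all words of $S$ have length at most 17 and*

$$\alpha=\Big(\big(E\mid p?\,(f\mid X?\,Y?)\,q?\big)\,B\Big)^+ \tag{1}$$

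*for sets of letters $E,X,Y,B$. Consequently, tightenings cannot be computed in polynomial time unless $\mathrm P=\mathrm{NP}$.*

The following example shows where the difficulty comes from.

**Example 6** Let $y\in Y$, $b,b'\in B$, $e\in E$ and $x\in X$. Suppose that the sample requires the path $y\to b\to e\to b'\to x$, all edges $X\times Y$, edges from $x$ to $b$ and $b'$, and edges from $b$ and $b'$ to $y$. We can try to shrink (1) by moving these five letters into a new loop $\delta^*$ between $X?$ and $Y?$. Each of

$$\delta=\big((y?\,b)^+e\big)?\;b'\;x?\qquad\text{and}\qquad\delta=y?\;b\;\big(e\,(b'\,x?)^+\big)?$$

keeps all the required edges.

Now suppose that the sample also requires $b\to y'$ for another $y'\in Y$. The first choice keeps this edge only if $y'$ moves into the loop as well. Likewise, the second choice keeps an edge $x'\to b'$ only if $x'$ moves. So moving one path involves a choice, and the choice determines which other paths must follow.

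### 3.1 The Construction

The automaton of (1) has the following edges.

| vertex | successors |
|---|---|
| $\mathtt{src}$ | all letters |
| $B$ | all letters, $\mathtt{snk}$ |
| $p$ | $f,\ X,\ Y,\ q,\ B$ |
| $X$ | $Y,\ q,\ B$ |
| $f,\ Y$ | $q,\ B$ |
| $q,\ E$ | $B$ |

The edges between letters are invariant under *mirroring*, which reverses all edges and exchanges $X$ with $Y$ and $p$ with $q$.

Let $\varphi$ be a formula in 3-CNF. Our alphabet contains seven *anchors*: $p,f,q$ and $e_0\in E$, $b_0\in B$, $x_0\in X$, $y_0\in Y$. All other letters belong to *tracks*. A track $T$ is a word of new letters of the form

$$y_T\,b\,e\,b'\,x_T\qquad\text{or}\qquad y_T\,b\,e\,b'\,e'\,b''\,x_T,$$

where $y_T\in Y$, $x_T\in X$, $b,b',b''\in B$ and $e,e'\in E$. Its letters from $E$ are its *tokens*. Its pairs of consecutive letters are the *track edges*. Every track edge has one of the types $YB$, $BE$, $EB$, $BX$.

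A *left link* from a token $e$ to a track $T$ is an edge from the letter before $e$ to $y_T$. A *right link* from $e$ to $T$ is an edge from $x_T$ to the letter after $e$. We also allow links to $T=0$, which use the anchors $y_0$ and $x_0$.

We create the following tracks, where $v$ ranges over the variables and $C=(\ell_1\vee\ell_2\vee\ell_3)$ over the clauses.

| track | links of the first token | links of the second token |
|---|---|---|
| $W_v$ | none | (there is only one token) |
| $T_v$ | right to $0$, left to $W_v$ | left to $0$ |
| $T_{\neg v}$ | right to $0$ | left to $0$, right to $W_v$ |
| $D_C$ | none | right to $T_{\ell_1}$, left to $D'_C$ |
| $D'_C$ | none | left to $T_{\ell_2}$, right to $T_{\ell_3}$ |
| $T_*$ | right to $0$, left to every $D_C$ | left to $0$ |

In addition, the last token of every track has a left link and a right link to $T_*$.

Let $\alpha_\varphi$ be the expression (1) over this alphabet. Let $A_\varphi$ be the subgraph of $\mathrm{SOA}(\alpha_\varphi)$ with the following edges:

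- (A1) all edges of $\mathrm{SOA}(\alpha_\varphi)$ among $\mathtt{src}$, $\mathtt{snk}$ and the anchors, and all of $X\times Y$;
- (A2) all track edges;
- (A3) $x_T\to b$ and $b\to y_T$, for every track $T$ and every letter $b\in B$ of $T$;
- (A4) all links.

We shall need the following property of $A_\varphi$.

> (P) Every letter of $Y\cup B$ has an edge from $X$. Every letter of $X\cup B$ has an edge to $Y$. Every letter outside $B$ has an edge from $B$ and an edge to $B$.

Each track $T$ lies on the walk $\mathtt{src}\,x_0\,T\,y_0\,b_0\,\mathtt{snk}$, and each anchor $a$ lies on $\mathtt{src}\,a\,b_0\,\mathtt{snk}$. So every edge lies on a walk from $\mathtt{src}$ to $\mathtt{snk}$ with at most $8+9=17$ letters. Taking one such word for each edge gives a sample $S_\varphi$ with $\mathrm{SOA}(S_\varphi)=A_\varphi$.

### 3.2 Satisfiable Formulas

**Lemma 7** *If $\varphi$ is satisfiable, then there is a SORE $\gamma$ with $S_\varphi\subseteq\mathcal L(\gamma)\subsetneq\mathcal L(\alpha_\varphi)$ whose automaton lacks the edge $p\to x_{T_*}$.*

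*Proof.* Fix a satisfying assignment. We select some tracks and label each of their tokens *left* (L) or *right* (R).

- Select $T_*$, and $T_\ell$ for every true literal $\ell$, with labels LR.
- Select every $W_v$, with label L if $v$ is true and R otherwise.
- Select every $D_C$, with labels LR if $\ell_1$ is true and LL otherwise.
- If $\ell_1$ is false, select $D'_C$, with labels LL if $\ell_2$ is true and LR otherwise.

By the list of links, every left link of a left token leads to a selected track whose first token is left. Every right link of a right token leads to a selected track whose last token is right.

Next we assign levels. The anchors and the letters of unselected tracks have level 0. In a selected track with labels L, R, LR or LL, the letters from $B$ have levels $(2,3)$, $(3,4)$, $(2,3,4)$ or $(1,2,3)$, respectively. The letter $y_T$ and a right token take the level of the letter after them. The letter $x_T$ and a left token take the level of the letter before them. Write $B_i,E_i,X_i,Y_i$ for the letters of level $i$, and define

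$$\lambda_1=(Y_1?\,B_1)^+,\qquad \lambda_2=\big((\lambda_1E_1\mid Y_2)?\,B_2\big)^+,\qquad \rho=(B_4\,X_4?)^+,$$

$$\delta=(\lambda_2E_2\mid Y_3)?\;B_3\;(E_4\,\rho\mid X_3)?,$$

$$\gamma=\Big(\big(E_0\mid p?\,(f\mid X_0?\,\delta^*\,Y_0?)\,q?\big)\,B_0\Big)^+.$$

If one of these sets is empty, give it a dummy letter. At the end, replace the dummy letters with $\emptyset$, which removes only the words that contain them. We have

$$\mathrm{first}(\delta)=\bigcup_{i=1}^3(Y_i\cup B_i),\qquad \mathrm{last}(\delta)=\bigcup_{i=3}^4(X_i\cup B_i).$$

*Every edge of $\gamma$ is an edge of $\alpha_\varphi$.* This is clear for edges with no end in $\delta$. An edge generated within $\delta$ joins two letters, one of which is in $B$. Every other edge leads from $\{\mathtt{src},p\}\cup X\cup B$ to $Y\cup B\cup\{q\}$. The automaton of (1) contains all these pairs. Moreover, $x_{T_*}$ lies in $\delta$ but not in $\mathrm{first}(\delta)$, so $\gamma$ lacks $p\to x_{T_*}$.

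*Every edge of $A_\varphi$ is an edge of $\gamma$.* By construction, $\gamma$ has all track edges, and all edges of $\alpha_\varphi$ among $\mathtt{src}$, $\mathtt{snk}$ and the letters of level 0. It also has all edges in

$$(X\cup B_0\cup B_3\cup B_4)\times(Y\cup B_0\cup B_1\cup B_2\cup B_3).$$

Only three kinds of edges from (A3) and (A4) remain.

- Let $b\to y$ with $b\in B_1$. Then $b$ precedes the first token of some $D_C$ or $D'_C$, which has no links. So $y$ belongs to the same track, $y\in Y_1$, and $\lambda_1$ generates the edge.
- Let $b\to y$ with $b\in B_2$. Then $b$ precedes a left token, so the first token in the track of $y$ is left. Hence $y\in Y_1\cup Y_2$, and $\lambda_2$ generates the edge.
- Let $x\to b$ with $b\in B_4$. Then $b$ follows a right token, so the last token in the track of $x$ is right. Hence $x\in X_4$, and $\rho$ generates the edge. □

### 3.3 Unsatisfiable Formulas

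We now show that every proper improvement of $\alpha_\varphi$, whatever its form, yields a satisfying assignment. Throughout this subsection, $\beta$ is a SORE with

$$A_\varphi\subseteq\mathrm{SOA}(\beta)\subseteq\mathrm{SOA}(\alpha_\varphi).$$

All subexpressions and edges are those of $\beta$, and alternation and concatenation are binary. The first lemma gives the links their meaning.

**Lemma 8** *Let $\zeta$ be a subexpression over $Y\cup B\cup E$ that contains a letter of $Y\cup B$ and a token $e$. Let $b$ be the letter before $e$, and let $b\to y_T$ be an edge, where $T$ is a track or $0$. Then $y_T\in\zeta$. If $T$ is a track, then its first token is in $\zeta$ as well.*

*The mirrored statement holds for subexpressions over $X\cup B\cup E$, edges from $x_T$ to the letter after $e$, and the last token of $T$.*

*Proof.* By (P), every letter of $\zeta$ from $Y\cup B$ is entered from $X$, and so lies in $\mathrm{first}(\zeta)$. In particular, some letter of $X$ has edges to all of $\mathrm{first}(\zeta)$. Therefore $\mathrm{first}(\zeta)=\mathrm{term}(\zeta)\setminus E$.

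As $e\notin\mathrm{first}(\zeta)$, there is a subexpression $\theta=\eta_1\eta_2$ of $\zeta$ such that $e\in\eta_2$ and $\eta_1$ is not nullable. No letter of $\eta_2$ is first in $\theta$, and hence none is first in $\zeta$. Thus $\mathrm{term}(\eta_2)\subseteq E$.

The edge $b\to e$ enters $\eta_2$. It is not outer for $\theta$, because $e\notin\mathrm{first}(\theta)$, so $\theta$ generates it. Hence $b\in\eta_1$, and all letters of $\mathrm{last}(\eta_1)$ have an edge to $e$. This gives $\mathrm{last}(\eta_1)\subseteq B$.

The track edge that starts at $e$ leaves $\eta_2$, so $e\in\mathrm{last}(\eta_2)\subseteq\mathrm{last}(\theta)$. Consequently, every edge that leaves $\theta$ ends in a successor of $e$, that is, in $B$.

The edge $b\to y_T$ now shows that $y_T\in\theta$, and so $y_T\in\mathrm{term}(\eta_1)\setminus\mathrm{last}(\eta_1)$. If $T$ is a track, the letter after $y_T$ therefore lies in $\eta_1$. The edge from this letter to the first token of $T$ does not end in $B$, so it stays in $\theta$.

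Mirroring this argument proves the second statement. □

Call a subexpression *mixed* if it contains a letter of $X$, a letter of $Y$, and no anchor.

**Lemma 9** *If $\beta$ has a mixed subexpression, then $\varphi$ is satisfiable.*

*Proof.* Let $\omega$ be a minimal mixed subexpression, with letters $x\in X$ and $y\in Y$.

The edge $x_0\to y$ shows that $y\in\mathrm{first}(\omega)\subseteq Y\cup B$. Hence an edge that enters $\omega$ ends in $Y\cup B$ and does not start in $Y\cup E$. Similarly, $x\to y_0$ shows that $x\in\mathrm{last}(\omega)\subseteq X\cup B$. Hence an edge that leaves $\omega$ starts in $X\cup B$ and does not end in $X\cup E$. No track edge fits either description. So every track that meets $\omega$ lies entirely in $\omega$.

By minimality, $\omega$ has two operands, one with letters of $Y$ but none of $X$, and one with letters of $X$ but none of $Y$. Call the tokens of the former *left* and those of the latter *right*. By Lemma 8, a left token has no left link to $0$, and each of its left links leads to a track whose first token is left. Likewise, a right token has no right link to $0$, and each of its right links leads to a track whose last token is right.

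Some track lies in $\omega$. Its last token has both kinds of link to $T_*$, so $T_*$ lies in $\omega$. The first token of $T_*$ cannot be right, so every $D_C$ lies in $\omega$. The links of $D_C$ and $D'_C$ then put $T_\ell$ in $\omega$ for some literal $\ell$ of $C$.

If $T_v$ lies in $\omega$, its first token is left, and so is the token of $W_v$. If $T_{\neg v}$ lies in $\omega$, its second token is right, and so is the token of $W_v$. These cases exclude each other. Thus the literals whose tracks lie in $\omega$ are consistent and meet every clause. □

**Lemma 10** *If $\beta$ has no mixed subexpression, then $\mathrm{SOA}(\beta)=\mathrm{SOA}(\alpha_\varphi)$.*

*Proof.* Let $\theta$ be the smallest subexpression that contains $X\cup Y$. Both its operands meet $X\cup Y$, so we can name them $\theta_X$ and $\theta_Y$ in such a way that $\theta_X$ contains some $x\in X$ and $\theta_Y$ contains some $y\in Y$. Because of the edge $x\to y$, we have $x\in\mathrm{last}(\theta_X)$ and $y\in\mathrm{first}(\theta_Y)$, and all pairs in $\mathrm{last}(\theta_X)\times\mathrm{first}(\theta_Y)$ are edges.

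*Claim 1. The only anchor in $\theta_X$ is $x_0$, and the only anchor in $\theta_Y$ is $y_0$.*

Every anchor has an edge from $\mathtt{src}$. So the anchors in $\theta_Y$ are first in $\theta_Y$, and hence are successors of $x$. This leaves $y_0$, $q$ and $b_0$. In particular, $f\notin\theta_Y$. As $f$ has edges to $q$ and $b_0$ but not to $y$, neither $q$ nor $b_0$ is in $\theta_Y$.

Since $b_0\to\mathtt{snk}$ is an edge and $x\to\mathtt{snk}$ is not, $b_0\notin\theta_X$. Every anchor has an edge to $b_0$. So the anchors in $\theta_X$ are last in $\theta_X$, and hence are predecessors of $y$. This leaves $x_0$ and $p$. As $f\notin\theta_X$ has an edge from $p$ but not from $x$, we get $p\notin\theta_X$. Finally, $x_0,y_0\in\theta$ by definition. □ (Claim 1)

*Claim 2. We have $\mathrm{term}(\theta)=X\cup Y$.*

Let $\eta$ be a maximal anchor-free subexpression of $\theta_Y$. We show that $\mathrm{term}(\eta)\subseteq Y$. The parent $\sigma$ of $\eta$ lies in $\theta_Y$ and has a second operand $\eta'$, which contains $y_0$. The edges $x_0\to y_0\to q$ enter and leave both $\eta'$ and $\sigma$. Therefore

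$$y_0\in\mathrm{first}(\eta')\subseteq\mathrm{first}(\sigma)\subseteq Y\cup B,\qquad y_0\in\mathrm{last}(\sigma),\qquad \mathrm{last}(\sigma)\cap E=\emptyset.$$

For an edge $a\to c$ that is outer for $\sigma$, this has two consequences.

- (i) If $c\in\sigma$, then $c\in Y\cup B$. Also, $a\to y_0$ is an edge, so $a\notin Y\cup E$. Hence $a\to c$ is not a track edge.
- (ii) If $a\in\sigma$, then $a\notin E$. Also, $y_0\to c$ is an edge, so $c\in B\cup\{q\}$. Hence, if $a\to c$ is a track edge, it has type $YB$.

Suppose that $\eta$ contains some $x'\in X$. By (ii), the edge $x'\to y_0$ is not outer for $\sigma$, so $\sigma$ generates it and $\sigma=\eta\eta'$. Since $\eta$ is not mixed, the track of $x'$ starts outside $\eta$, and one of its edges enters $\eta$. The concatenation $\eta\eta'$ does not generate this edge, so it is outer for $\sigma$. This contradicts (i).

Suppose now that $\eta$ contains a letter of $B\cup E$. Its track ends in $X$, and thus outside $\eta$. So some track edge $a\to c$ with $a\in B\cup E$ leaves $\eta$. By (ii), $\sigma$ generates this edge, and $\sigma=\eta\eta'$. Then $a\to y_0$ is an edge, so $a\in B$. Also, $c\in\mathrm{first}(\eta')\subseteq Y\cup B$. No track edge has such a type.

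Hence $\mathrm{term}(\theta_Y)\subseteq Y$. The mirrored argument, with the edges $p\to x_0\to y_0$, gives $\mathrm{term}(\theta_X)\subseteq X$. □ (Claim 2)

By (P) and Claim 2, every letter of $\theta$ is both first and last in $\theta$. There are edges into $\theta$ from $\mathtt{src}$, $p$ and every letter of $B$. There are edges from $\theta$ to $q$ and every letter of $B$. Together with $X\times Y\subseteq A_\varphi$, this shows that $\beta$ has all edges of $\alpha_\varphi$ with an end in $X\cup Y$.

Let $\mu$ be the smallest subexpression that contains $\theta$ and a letter of $B$. It has an operand $\mu_1$ that contains $\theta$ and no letter of $B$, and an operand $\mu_2$ that contains some $b\in B$. At most one of the edges $x_0\to b$ and $b\to x_0$ is generated by $\mu$, so at least one is outer for $\mu$. Thus

$$\text{all pairs in }\mathrm{last}(\mu)\times\mathrm{first}(\mu)\text{ are edges.}\tag{2}$$

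*Claim 3. We have $\mathrm{term}(\mu_2)=\mathrm{first}(\mu_2)=\mathrm{last}(\mu_2)=B$.*

The edge $\mathtt{src}\to x_0$ gives $x_0\in\mathrm{first}(\mu)$. As $x_0\to x_0$ is not an edge, (2) gives $x_0\notin\mathrm{last}(\mu)$. So all successors of $x_0$ lie in $\mu$, and $B\subseteq\mathrm{term}(\mu_2)$. The edges from and to $x_0$ make every letter of $B$ first and last in $\mu_2$.

Every anchor in $\mu_2$ is first in $\mu_2$, and hence is a successor of $x_0$. This excludes $e_0$, $p$ and $f$. If $q\in\mu_2$, then $e_0\to b_0$ would yield the edge $e_0\to q$, which $\alpha_\varphi$ does not have. So $\mu_2$ consists of $B$ and possibly some tokens. By Lemma 8 and (A3), a token would put a letter of $Y$ into $\mu_2$. □ (Claim 3)

By Claim 3, (P) and the edges $\mathtt{src}\to b_0\to\mathtt{snk}$, the expression $\beta$ has all edges of $\alpha_\varphi$ with exactly one end in $B$. In particular, every letter of $B$ is first and last in $\mu$, so (2) gives all of $B\times B$.

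Apart from edges in (A1), only the edges $\mathtt{src}\to e$ with $e\in E$ remain. If $e\notin\mu$, then $e\to b_0$ would yield $e\to x_0$. So $e\in\mu_1$, and $b_0\to e$ gives $e\in\mathrm{first}(\mu_1)$. Now $\mathtt{src}\to x_0$ yields $\mathtt{src}\to e$. □ (Lemma 10)

*Proof of Theorem 5.* Every SORE with $n$ letters is equivalent to one of length $O(n)$, as a sequence of unary operators can be shortened to at most two. A witness $\beta$ against descriptivity can therefore be guessed and then checked with Lemma 1. So the problem is in coNP.

The pair $(\alpha_\varphi,S_\varphi)$ can be computed in polynomial time. By Lemmas 7, 9 and 10, $\alpha_\varphi$ is descriptive of $S_\varphi$ if and only if $\varphi$ is unsatisfiable. Finally, a tightening of $\alpha$ has the same automaton as $\alpha$ exactly when $\alpha$ is descriptive, so computing one solves the verification problem. □

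## 4 Approximation and Exponential Time

One might hope to recognize at least those expressions that are far too general. The next theorem rules this out, even when the gap is almost as large as possible.

**Theorem 11** *Let $0<\kappa\le\frac12$. For a SORE $\alpha$ with $n$ letters whose automaton has at least $n^2/9$ edges, and a sample $S\subseteq\mathcal L(\alpha)$, it is NP-hard to distinguish the following cases.*

1. *$\alpha$ is descriptive of $S$.*
2. *$\alpha$ has a tightening for $S$ whose automaton has at most $n^{1+\kappa}$ edges.*

*Proof.* Let $\alpha_\varphi$ have $k$ letters, and let $N=k^{\lceil3/\kappa\rceil}$. Obtain $\alpha$ by replacing each of $p$ and $x_{T_*}$ with an alternation of $N$ copies. Let $S$ be the union of the $N^2$ versions of $S_\varphi$ that use one copy of each. Then $N\le n\le3N$, and the edge $p\to x_{T_*}$ has become $N^2\ge n^2/9$ edges.

Suppose that $\varphi$ is unsatisfiable and $S\subseteq\mathcal L(\beta)\subseteq\mathcal L(\alpha)$. Restrict $\beta$ by discarding all but one copy of $p$ and all but one copy of $x_{T_*}$. By Lemmas 9 and 10, the result has all edges of the corresponding version of $\alpha_\varphi$. No edge of $\alpha$ joins two copies of the same letter, so every edge of $\alpha$ occurs in some version. Hence $\mathcal L(\beta)=\mathcal L(\alpha)$.

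If $\varphi$ is satisfiable, make the same replacement in the expression $\gamma$ from Lemma 7. No edge of $\gamma$ has both ends in $\{p,x_{T_*}\}$. So the result has at most $N(k+1)^2\le Nk^3\le n^{1+\kappa}$ edges. Any tightening of it is a tightening of $\alpha$ and has no more edges. □

There are $2^{\Theta(n\log n)}$ SORE languages over $n$ letters [8, Proposition 18], but it is not necessary to try them all.

**Theorem 12** *For SOREs with $n$ letters, verification and tightening can be solved in time $2^{O(n)}$ times a polynomial in the input length. Unless the Exponential Time Hypothesis fails, $2^{O(n)}$ cannot be replaced with $2^{o(n)}$.*

*Proof.* The number of letters of $\alpha_\varphi$ is linear in the total number $s$ of variables and clauses. The Exponential Time Hypothesis excludes time $2^{o(s)}$ for 3-SAT [11], which gives the lower bound.

For the upper bound, restrict $\alpha$ to $\mathrm{term}(S)$ and let $A=\mathrm{SOA}(S)$. It suffices to find, for a graph $H$ on the same vertices, a SORE $\beta$ with $A\subseteq\mathrm{SOA}(\beta)\subseteq H$ if there is one. We can then try $\mathrm{SOA}(\alpha)$ minus each single edge as $H$, and continue from any $\beta$ that is found. This stops after $O(n^2)$ rounds.

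A *profile* is a tuple $(U,P,Q,\nu,c)$ with $P,Q\subseteq U\subseteq\mathrm{term}(S)$ and $\nu,c\in\{0,1\}$. There are at most $4\cdot5^n$ profiles. A SORE $\eta$ *realizes* a profile if

- its letters, first letters and last letters are $U$, $P$ and $Q$, and it is nullable exactly when $\nu=1$;
- every edge generated within $\eta$ is in $H$;
- every edge of $A$ inside $U$ is generated within $\eta$, or else $c=1$ and the edge is in $Q\times P$.

These conditions reduce to profiles of the operands. For $\eta?$, the operand keeps the flag $c$. For $\eta^+$, we need $Q\times P\subseteq H$, and the operand gets $c=1$. For a binary operator, the edges generated between the operands are determined by their profiles. Inside the letters of the $i$-th operand, $Q\times P$ is either empty or equal to $Q_i\times P_i$. That operand gets the flag 0 in the first case and the flag $c$ in the second.

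Starting from the single letters, we can thus compute all realizable profiles, with witnesses, in time polynomial in the number of profiles. We then look for one with $U=\mathrm{term}(S)$ and $c=0$ whose edges at $\mathtt{src}$ and $\mathtt{snk}$ lie between those of $A$ and $H$. □

## 5 Flat SOREs

The expression (1) has just one iteration. We now show that hardness depends on the structure of its operand. A SORE is *flat* if each of its iterations is an *atom* $Z^+$, where $Z$ is a set of letters.

### 5.1 The Rules

In this section, an alternation has two or more *alternatives*, and a concatenation has two or more *factors*, none of the same kind as their parent. A SORE is in *normal form* if no operand of $?$ or $^+$ is nullable and no alternative has the form $\zeta?$.

To reach normal form, pull options out of alternations and drop options on nullable operands. Replace $\zeta^+$ with $(\zeta^\circ)^*$ if $\zeta$ is nullable, as for the star normal form [4]. Here $\zeta^\circ=\zeta$ if $\zeta$ is not nullable. Otherwise, $\zeta^\circ$ is the alternation of the expressions $\xi^\circ$ for the operands $\xi$ of $\zeta$. By induction, $\zeta^\circ$ is not nullable and $\mathcal L(\zeta^\circ)^*=\mathcal L(\zeta)^*$. Normalization takes polynomial time and does not change atoms.

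Let $\alpha$ be flat and in normal form. A *run* is the concatenation of two or more consecutive factors of a concatenation. A *part* of $\alpha$ is a run or a subexpression that is not properly inside an atom.

We write $\alpha[\eta:=K]$ for the language obtained by substituting a language $K$ for the part $\eta$. As $\eta$ is not below an iteration,

$$\alpha[\eta:=K]=M\cup\{uwv\mid (u,v)\in G,\ w\in K\},\tag{3}$$

where $M$ and $G\neq\emptyset$ do not depend on $K$ and use no letter of $\eta$. We call $\eta$ *optional* if $\alpha[\eta:=\mathcal L(\eta)\cup\{\varepsilon\}]=\mathcal L(\alpha)$.

Each of the following rules replaces one part. The sets $U$ and $V$ are non-empty and disjoint.

- **(R1)** $\zeta?\ \Rightarrow\ \zeta$.
- **(R2)** $\zeta?\,\xi\ \Rightarrow\ (\zeta\xi)?$ and $\xi\,\zeta?\ \Rightarrow\ (\xi\zeta)?$, where $\xi$ is a nullable factor.
- **(R3)** $\eta\ \Rightarrow\ (\eta|_U)\mid(\eta|_V)$, where $\eta$ is an atom or a run with letters $U\cup V$.
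- **(R4)** $a^+\Rightarrow a$, $\ (U\mid a)^+\Rightarrow(Ua^*)^+$ and $(U\mid a)^+\Rightarrow(a^*U)^+$, for a letter $a\notin U$.
- **(R5)** $\lambda\,(U\mid V)^+\rho\ \Rightarrow\ (\lambda U^+)?\,(V^+\rho)?$, where the left side is optional, and $\lambda,\rho$ are possibly empty sequences of nullable factors.

An application of a rule is *admissible* for $S$ if the resulting language still contains $S$. The idea of describing inclusion by rewriting is taken from the axiomatization of series-parallel orders by Bechet et al. [2]. Rule (R3) is a relative of their rules, and the others deal with options and iteration.

**Theorem 13** *Let $\alpha$ be a flat SORE in normal form, and let $S\subseteq\mathcal L(\alpha)$ be a sample with $\mathrm{term}(S)=\mathrm{term}(\alpha)$. Then $\alpha$ is descriptive of $S$ if and only if no application of (R1)–(R5) is admissible.*

*Verification takes polynomial time for flat SOREs. Tightening takes polynomial time for SOREs in which only single letters are iterated.*

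Descriptivity is still meant with respect to all SOREs, flat or not.

**Example 14** The Mondial declaration for `island` ends in `longitude?,latitude?`, and the data never contain one of these elements without the other [8, Section 7]. Rule (R2) gives `(longitude,latitude?)?`. Rule (R1) then gives `(longitude,latitude)?`.

### 5.2 Proof of Theorem 13

We begin with a lemma on the empty word and on concatenations. An expression that is not a concatenation counts as its own only factor.

**Lemma 15** *Let $\eta$ be a flat SORE in normal form.*

1. *If $\eta$ is nullable and $\mathcal L(\eta)\setminus\{\varepsilon\}$ is a SORE language, then $\eta$ has the form $\zeta?$.*
2. *Let $K_1K_2\subseteq\mathcal L(\eta)\cup\{\varepsilon\}$, where $\mathrm{term}(K_1)$ and $\mathrm{term}(K_2)$ are non-empty and partition $\mathrm{term}(\eta)$. Call a part* split *if it meets both sets. Then no part that is an alternation is split, and no letter of $K_2$ lies in an earlier factor of $\eta$ than a letter of $K_1$.*
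3. *If, in addition, $\varepsilon\in K_1\cap K_2$ and $\eta$ is not nullable, then $\eta=\lambda(U\mid V)^+\rho$, where the atom is split and all factors of $\lambda$ and $\rho$ are nullable. Moreover, $K_1\subseteq\mathcal L((\lambda U^+)?)$ and $K_2\subseteq\mathcal L((V^+\rho)?)$.*

*Proof.* (1) Otherwise, $\eta$ or one of its alternatives is a concatenation of nullable factors. Let $a$ be a last letter of the first factor, and let $b$ be a first letter of the second. Let $\beta$ be a SORE for $\mathcal L(\eta)\setminus\{\varepsilon\}$. Then $a\in\mathrm{last}(\beta)$, $b\in\mathrm{first}(\beta)$, and $a\to b$ is an edge of $\beta$.

There is no path from $b$ to $a$, so this edge is generated by a concatenation $\beta_1\beta_2$ and not by an iteration. Since $a$ is last in $\beta$, the expression $\beta_2$ is nullable, and so is everything that an ancestor concatenates to its right. Since $b$ is first in $\beta$, the same holds for $\beta_1$ and the left side. Hence $\beta$ is nullable, a contradiction.

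(2) For all $a\in\mathrm{term}(K_1)$ and $b\in\mathrm{term}(K_2)$, some word of $\eta$ contains $a$ before $b$. So $b$ is not in an earlier factor than $a$, and they are not in different alternatives of a part. A split alternation would contain such a pair in different alternatives.

(3) The non-empty words of $K_1$ and $K_2$ belong to $\mathcal L(\eta)$, so every non-nullable factor is split. There is such a factor, and by (2) it is an atom. Again by (2), the letters to its left belong to $K_1$ and those to its right belong to $K_2$. So no other factor is split, and all other factors are nullable. Let $U$ and $V$ be the letters of the atom that belong to $K_1$ and $K_2$, respectively. □

*Proof of Theorem 13.* We prove the two directions and then bound the running time.

**Every rule shrinks the language.** No rule adds a non-empty word to the language of its part. Only (R5) adds $\varepsilon$, and there the part is optional. Rules (R2), (R4) and (R5) remove a non-empty word of the part. So does (R3), since some word of an atom or a run meets both $U$ and $V$. Rule (R1) applies either to $\alpha$ itself, where it removes $\varepsilon$, or to a factor of a concatenation, where it removes a non-empty word of that concatenation. By (3), each application gives a proper subset of $\mathcal L(\alpha)$. Hence an admissible application shows that $\alpha$ is not descriptive.

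**The rules are complete.** Assume that no application is admissible. Say that a SORE language $K\subseteq\mathcal L(\eta)\cup\{\varepsilon\}$ *suffices* for a part $\eta$ if $S\subseteq\alpha[\eta:=K]$, and $\eta$ is optional in case $\varepsilon\in K$. Such a language uses all letters of $\eta$.

*Claim. If $K$ suffices for $\eta$, then $K\supseteq\mathcal L(\eta)\setminus\{\varepsilon\}$.*

We use induction on the length of $\eta$. The case of a letter is trivial. If $\eta=\zeta?$, then $K$ suffices for $\zeta$. If $\eta$ is an alternation, then $K\cap\mathrm{term}(\zeta)^*$ suffices for each alternative $\zeta$. In both cases, the induction hypothesis gives the claim.

Now let $\eta$ be an atom or a run. Let $\beta$ be a SORE for $K$ in normal form, and let $\beta_0$ be $\beta$ without its outermost option, if it has one. Then $\beta_0$ is not an alternation, as (R3) would be admissible otherwise.

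Suppose that $\eta$ is not nullable. If $\beta_0$ were nullable, it would be a concatenation of nullable factors, $\eta$ would be optional, and Lemma 15(3) would make (R5) admissible. So $\mathcal L(\beta_0)=K\setminus\{\varepsilon\}$. This language also suffices for $\eta$, because the words of $S$ without letters of $\eta$ lie in the set $M$ of (3). In this case we replace $\beta$ with $\beta_0$. Thus we may assume $K\subseteq\mathcal L(\eta)$, whether or not $\eta$ is nullable.

*Case 1: $\eta$ is an atom $Z^+$.* If $Z=\{a\}$, then $K$ is $\{a\}$ or $a^+$, and the former makes (R4) admissible. If $|Z|\ge2$, then $\mathrm{first}(\beta)=\mathrm{last}(\beta)=Z$, again because (R4) is not admissible. A concatenation with this property is nullable, and $\beta$ is not. So $\beta$ is an iteration. It generates all edges $Z\times Z$, which gives $K=Z^+$.

*Case 2: $\eta$ is a run.* If $J$ is a factor of $\eta$ or a shorter run of its factors, then $\pi_J(K)$ suffices for $J$. By induction,

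$$\mathcal L(J)\setminus\{\varepsilon\}\subseteq\pi_J(K)\subseteq\mathcal L(J).\tag{4}$$

We also have the following property.

> $(*)$ For every factor $\zeta?$ of $\eta$, some word of $\beta_0$ contains no letter of $\zeta$.

Indeed, suppose that $(*)$ fails for $\zeta?$. If $\beta=\beta_0$, then (R1) is admissible. If $\beta=\beta_0?$, then all factors of $\eta$ are nullable, and (R2) is admissible for $\zeta?$ and a neighboring factor.

The letters of $\eta$ are not all reachable from each other, so $\beta_0$ is not an iteration. Hence $\beta_0=\beta_1\beta_2$. We apply Lemma 15(2) to $\mathcal L(\beta_1)$ and $\mathcal L(\beta_2)$.

No atom in $\eta$ is split: by (4), any two of its letters occur in both orders in $K$, whereas a letter of $\beta_2$ never precedes one of $\beta_1$. A split factor must therefore have the form $\zeta?$. By $(*)$, both $\pi_\zeta(\mathcal L(\beta_1))$ and $\pi_\zeta(\mathcal L(\beta_2))$ then contain $\varepsilon$, and Lemma 15(3) yields a split atom in $\zeta$. So no factor is split.

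It follows that $\eta=J_1J_2$ with $\mathrm{term}(J_i)=\mathrm{term}(\beta_i)$. By (4), $\mathcal L(\beta_i)$ is $\mathcal L(J_i)$ or $\mathcal L(J_i)\setminus\{\varepsilon\}$. If $J_i$ is nullable and $\beta_i$ is not, then Lemma 15(1) shows that $J_i$ is a single factor $\zeta?$, which contradicts $(*)$. Thus $K=\mathcal L(\eta)$. □ (Claim)

Now let $\beta$ be any SORE with $S\subseteq\mathcal L(\beta)\subsetneq\mathcal L(\alpha)$. Its language suffices for $\alpha$, so by the claim it lacks only $\varepsilon$. Lemma 15(1) gives $\alpha=\zeta?$, and (R1) is admissible. This contradiction shows that $\alpha$ is descriptive.

**Running time.** First test $S\subseteq\mathcal L(\alpha)$. If some letter of $\alpha$ does not occur in $S$, then $\alpha$ is not descriptive, and for tightening we restrict it to $\mathrm{term}(S)$. After normalization, there are $O(n^2)$ parts. Rules (R1), (R2) and (R4) have $O(n)$ applications, each of which can be tested directly.

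Rule (R3) is admissible exactly when $\mathrm{SOA}(S)$ has no edge between $U$ and $V$. So it is enough to test whether the letters of the part induce a weakly connected graph.

Rule (R5) is admissible exactly when $\mathrm{SOA}(S)$ has no edge from $V$ to $U$, from $\lambda$ to $V$, or from $U$ to $\rho$. For each letter $a$ of the atom $Z^+$, we try the least set $U\subseteq Z$ that contains $a$, contains all successors in $Z$ of letters of $\lambda$, and is closed under predecessors in $Z$. If some choice of $U$ works, then so does the least set for any $a\in U$.

Finally, the rules and normalization preserve the property that only single letters are iterated. Each application removes an edge of the automaton. For such SOREs, we therefore reach a tightening after $O(n^2)$ applications. □ (Theorem 13)

## 6 Conclusions and Further Work

Unless $\mathrm P=\mathrm{NP}$, verifying or tightening a given SORE is harder than inferring a descriptive one from scratch. In particular, Theorem 13 cannot be extended to all SOREs by any set of rules whose admissibility can be tested in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, descriptivity does not even have short certificates.

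One case is left open by our results. Rule (R4) can turn a flat SORE into one that is not flat, so Theorem 13 does not give a tightening algorithm for all flat SOREs.

**Question 1** *Can flat SOREs be tightened in polynomial time?*

The hard instances arise from one SORE with seven letters by replacing letters with alternations of letters. Every fixed SORE defines a verification problem in this way, and for flat SOREs this problem is in P.

**Question 2** *For which fixed SOREs is this verification problem coNP-complete?*
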